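\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{definition}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\supp}{supp}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}

\title{A Short Convergence Proof for a Projection Neural Network\\ for Sparse Regression with Cardinality Penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit the projection neural network of Li and Bian for minimizing a convex loss plus a cardinality penalty over a box. Their main result says that the accumulation points of the network share one support, that their nonzero entries are bounded away from zero, and that each of them is a local minimizer or can be corrected to a sparser local minimizer with a smaller objective value. We give a short, self-contained proof. The smoothed objective, normalized to be nonnegative and multiplied by the smoothing parameter, is a Lyapunov function. This leads to one variational inequality, from which the properties of the accumulation points are read off. The correction network is a special case of the same system. Moreover, the proof replaces three restrictions on the smoothing parameter by a single weaker one that does not involve the dimension, and it doubles the lower bound under the original assumption.
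\end{abstract}

\section{Introduction}
In compressed sensing and variable selection, one looks for a vector that fits the data and has few nonzero entries. The direct way to express this goal is to penalize the cardinality $\|x\|_0:=|\{i:x_i\neq0\}|$, which gives the model
\begin{equation}\label{model}
\begin{split}
&\min\quad f(x)+\lambda\|x\|_0\\
&~\text{s.t.}\quad~ x\in\X:=\{x\in\R^n:\bm{0}\leq x\leq\upsilon\}.
\end{split}
\end{equation}
Here $\upsilon\in\R^n_+$, $\lambda>0$, and the loss $f:\R^n\to\R$ is convex and differentiable with a locally Lipschitz gradient. The objective of \eqref{model} is neither convex nor continuous, and sparse approximation is NP-hard in general \cite{Natarajan}. So, methods for \eqref{model} usually aim at local minimizers.

Among iterative methods, Bian and Chen \cite{BianChen2020} gave a smoothing proximal gradient algorithm, and Wu, Bian and Xue \cite{Wu} gave an accelerated hard thresholding algorithm. In continuous time, the gradient projection flow for convex problems was studied by Antipin \cite{Antipin} and Bolte \cite{Bolte}, and a smoothing network for non-Lipschitz problems by Bian and Chen \cite{BianChen2012}. Li and Bian \cite{LiBian} brought these techniques to \eqref{model}. They constructed a smoothing function for $\|\cdot\|_0$, a projection neural network and a correction method, and proved that together these yield a local minimizer \cite[Theorems 2 and 3]{LiBian}. Other networks were later designed for general convex constraints \cite{LiBian2} and for nonsmooth losses \cite{Wei}. For the network of \cite{LiBian}, the original proof is the only one we know, and our comparisons refer to it.

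That proof rests on three separate dynamic arguments. First, second derivatives of the smoothing function in both of its variables are estimated, so that Barb\u{a}lat's lemma can be applied to the derivative of an energy. Second, a trapping region is found for each coordinate, which gives the lower bound and the common support. Third, a convergence theorem is quoted from \cite{LiSongWu} for the correction network.

We prove Theorems 1--3 of \cite{LiBian}, together with the lower bound and the common support of \cite[Lemma 2]{LiBian}, for the same networks. Beyond calculus, we use only the basic properties of projections and the Picard--Lindel\"of theorem. The simplifications are the following.
\begin{itemize}
\item The smoothing function is a rescaling of one concave function. After the smoothed objective is multiplied by the smoothing parameter, the term caused by the moving parameter has the right sign and can be dropped. No derivative with respect to this parameter has to be bounded, and no second derivative appears.
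\item The trapping argument is removed. The lower bound comes from one test point in a variational inequality, and the common support then comes from the intermediate value theorem.
\item The correction network is the first network with $\lambda=0$ on a smaller box. Its convergence follows from the same projection inequality, so no convergence theorem is quoted.
\item One condition on the smoothing parameter does the work of the three in \cite{LiBian}. It is implied by them, it does not involve $n$, and its constant cannot be improved.
\end{itemize}

Several ingredients are known. The networks, the descent inequality for a fixed parameter, and the use of the flat part of the smoothing function are as in \cite{LiBian}. Lower bounds have often been derived from first-order conditions; see \cite{ChenXuYe,BianChen2020}. Estimate \eqref{cube} is a quantitative form of Barb\u{a}lat's argument, in the spirit of \cite{Tao,Farkas}. The function $H$ in the proof of Theorem \ref{thm3} is the classical one for the gradient projection flow \cite{Antipin,Bolte}. All these steps are proved below.

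Section \ref{sec2} recalls the two textbook facts that we need. Section \ref{sec3} writes the smoothing function in scaled form. Section \ref{sec4} states and proves the three theorems, numbered as in \cite{LiBian}.

\textbf{Notations:} $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the Euclidean, $L_1$ and maximum norms, $e_i$ is the $i$th coordinate vector, and $r_+=\max\{r,0\}$. We write $\supp x=\{i:x_i\neq0\}$ and, for an index set $S$, $\X(S)=\{y\in\X:\supp y\subseteq S\}$. An accumulation point of a curve $x(t)$ is a limit of $x(t_k)$ along some sequence $t_k\to+\infty$.

\section{Preliminaries}\label{sec2}
Let $P_\Omega(w)$ be the point of a nonempty closed convex set $\Omega\subseteq\R^n$ nearest to $w$.

\begin{proposition}[\cite{KS}]\label{proj}
The map $P_\Omega$ is Lipschitz continuous with constant $1$, and
\[
\langle w-P_\Omega(w),\,P_\Omega(w)-y\rangle\geq0,\quad\forall w\in\R^n,\ y\in\Omega.
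\]
\end{proposition}

\begin{proposition}[{\cite[Chapter I]{Hale}}]\label{ode}
Let $G:\R^n\times[0,+\infty)\to\R^n$ be locally Lipschitz continuous. Then $\dot x(t)=G(x(t),t)$, $x(0)=x_0$, has a unique maximal solution, defined on an interval $[0,T)$. If this solution is bounded, then $T=+\infty$.
\end{proposition}

\section{Smoothing function of $\|x\|_0$ in scaled form}\label{sec3}
The smoothing function of \cite{LiBian} can be written, for $\mu>0$, as
\[
\Theta(x,\mu)=\sum_{i=1}^n\varphi\Big(\frac{x_i}{\mu}\Big),\qquad
\varphi(r)=\begin{cases}
\frac32r&\text{if } r<\frac13,\\[2pt]
1-\frac98(1-r)^2&\text{if } \frac13\leq r\leq1,\\[2pt]
1&\text{if } r>1.
\end{cases}
\]
The function $\varphi$ is continuously differentiable, and
\begin{equation}\label{grad}
[\nabla_x\Theta(x,\mu)]_i=\frac1\mu\varphi'\Big(\frac{x_i}{\mu}\Big),\qquad
\varphi'(r)=\min\Big\{\frac32,\ \frac94(1-r)_+\Big\}.
\end{equation}

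\begin{proposition}\label{smooth}
The following properties hold on $\R^n\times(0,+\infty)$.
\begin{enumerate}
\item[(i)] $\Theta$ is continuously differentiable and $\nabla_x\Theta$ is locally Lipschitz continuous.
\item[(ii)] $\mu\Theta(x,\mu)$ is nondecreasing in $\mu$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix \ref{appA}.
\end{proof}

\section{Neural network}\label{sec4}
Put $g(x,\mu)=\nabla f(x)+\lambda\nabla_x\Theta(x,\mu)$. The network of Li and Bian is
\begin{equation}\label{net}
\left\{
\begin{aligned}
&\dot x(t)=\gamma\Big[-x(t)+P_\X\big[x(t)-g(x(t),\mu(t))\big]\Big],\\
&x(0)=x_0\in\X,
\end{aligned}\right.
\end{equation}
where $\gamma>0$ and $\mu(t)=\frac12(\alpha(t)+\mu^*)$ with $\mu^*>0$. We allow any continuously differentiable nonincreasing function $\alpha$ on $[0,+\infty)$ that has a bounded derivative and tends to $0$. This covers the choice $\alpha(t)=\alpha_0(t+1)^{-\beta}$, $\alpha_0,\beta>0$, of \cite{LiBian} and all the variants in \cite[Remark 1]{LiBian}. We abbreviate
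\[
x_t=x(t),\qquad \mu_t=\mu(t),\qquad \nu=\lim_{t\to+\infty}\mu_t=\mu^*/2,
\]
and fix $L_f>0$ such that $\|\nabla f\|_\infty\leq L_f$ on $\X$.

\begin{assum}\label{ass}
$\mu^*<2\lambda/L_f$; equivalently, $\kappa:=\nu L_f/\lambda<1$.
\end{assum}

\begin{remark}\label{old}
The hypothesis in \cite{LiBian} is
\begin{equation}\label{oldass}
\mu^*<\min\Big\{\min_{\upsilon_i\neq0}\upsilon_i,\ \frac{3\lambda}{2(\|\upsilon\|_\infty+L_f)},\ \frac{2\lambda}{nL_f}\Big\}.
\end{equation}
It gives $\kappa<\min\{3/4,1/n\}$, so it implies Assumption \ref{ass}.
\end{remark}

\subsection{Dynamic properties of \eqref{net}}
The first theorem does not need Assumption \ref{ass}. We include the case $\lambda=0$ for use in Subsection \ref{sec43}.

\begin{theorem}\label{thm1}
Let $\lambda\geq0$ and $x_0\in\X$. Network \eqref{net} has a unique solution $x_t$ on $[0,+\infty)$. This solution stays in $\X$, both $x_t$ and $\dot x_t$ are globally Lipschitz continuous, and $\dot x_t\to\bm0$ as $t\to+\infty$. Every accumulation point $\bar x$ of $x_t$ satisfies
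\begin{equation}\label{vi}
\langle g(\bar x,\nu),\,y-\bar x\rangle\geq0,\quad\forall y\in\X.
\end{equation}
\end{theorem}
\begin{proof}
The map $\xi(x,\mu)=\gamma(-x+P_\X[x-g(x,\mu)])$ is locally Lipschitz by Propositions \ref{proj} and \ref{smooth}(i), and $\mu_t$ is Lipschitz. So Proposition \ref{ode} gives a unique maximal solution. Since $P_\X$ takes its values in $\X$,
\[
-\gamma[x_t]_i\leq[\dot x_t]_i\leq\gamma(\upsilon_i-[x_t]_i),\quad i=1,\ldots,n.
\]
Thus $e^{\gamma t}[x_t]_i$ and $e^{\gamma t}(\upsilon_i-[x_t]_i)$ are nondecreasing. Hence $x_t\in\X$, and the solution is global. On the compact set $\X\times[\nu,\mu_0]$, the map $\xi$ is bounded and Lipschitz. Therefore $x_t$ is Lipschitz, and then so is $\dot x_t=\xi(x_t,\mu_t)$, say with constant $M>0$.

The projection of $x_t-g(x_t,\mu_t)$ onto $\X$ is $x_t+\dot x_t/\gamma$, so Proposition \ref{proj} reads
\begin{equation}\label{key}
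\big\langle g(x_t,\mu_t)+\dot x_t/\gamma,\ x_t-y+\dot x_t/\gamma\big\rangle\leq0,\quad\forall y\in\X.
\end{equation}
Define
\[
W(x,\mu)=\mu\Big(f(x)-\min_\X f+\lambda\Theta(x,\mu)\Big).
\]
For $x\in\X$, this function is nonnegative, and it is nondecreasing in $\mu$ by Proposition \ref{smooth}(ii). Using $\dot\mu_t\leq0$, and then \eqref{key} with $y=x_t$, we get
\[
\frac{d}{dt}W(x_t,\mu_t)\leq\mu_t\langle g(x_t,\mu_t),\dot x_t\rangle\leq-\frac{\nu}{\gamma}\|\dot x_t\|^2.
\]
Hence $\int_0^{+\infty}\|\dot x_t\|^2dt<+\infty$. Since $\|\dot x_{t+s}\|\geq\|\dot x_t\|-Ms$ for $s\geq0$,
\begin{equation}\label{cube}
\frac{\|\dot x_t\|^3}{3M}=\int_0^{+\infty}\big(\|\dot x_t\|-Ms\big)_+^2\,ds\leq\int_t^{+\infty}\|\dot x_s\|^2ds,
\end{equation}
and so $\dot x_t\to\bm0$. Passing to the limit in \eqref{key} along $t_k\to+\infty$ with $x_{t_k}\to\bar x$ gives \eqref{vi}.
\end{proof}

\subsection{Properties of the accumulation points of \eqref{net}}
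As in \cite{LiBian}, we sort the entries of $x\in\X$ by size:
\[
I(x)=\Big\{i:x_i<\frac{\mu^*}{6}\Big\},\quad
J(x)=\Big\{i:\frac{\mu^*}{6}\leq x_i<\frac{\mu^*}{2}\Big\},\quad
K(x)=\Big\{i:x_i\geq\frac{\mu^*}{2}\Big\},
\]
and we set
\[
\X_{I\cap J}(x)=\{y\in\X:\ y_i=0\ \text{for } i\in I(x),\ \ y_i=x_i\ \text{for } i\in J(x)\}.
\]

Local minimizers of \eqref{model} are recognized by the following well-known criterion; compare \cite[Proposition 5]{LiBian} and \cite[Section 2.1]{Wu}. We state it with exact supports, so that it also applies to points with small positive entries.

\begin{proposition}\label{local}
If $z\in\X(S)$ minimizes $f$ over $\X(S)$ for some index set $S$, then $z$ is a local minimizer of \eqref{model}.
\end{proposition}
\begin{proof}
See Appendix \ref{appB}.
\end{proof}

The next proof makes no further use of the differential equation. It needs only \eqref{vi} and the fact that $x_t$ is a continuous curve in $\X$.

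\begin{theorem}\label{thm2}
Let Assumption \ref{ass} hold, and let $\bar x$ be an accumulation point of the solution $x_t$ of \eqref{net}.
\begin{enumerate}
\item[i)] For each $i$, either $\bar x_i=0$ or
\[
\bar x_i\geq\ell:=\Big(1-\frac{4\kappa}{9}\Big)\frac{\mu^*}{2}>\frac{5\mu^*}{18}>\frac{\mu^*}{6}.
\]
In particular, $I(\bar x)=\{i:\bar x_i=0\}$.
\item[ii)] All accumulation points of $x_t$ have the same support.
\item[iii)] $\bar x$ minimizes $f$ over $\X_{I\cap J}(\bar x)$. If $J(\bar x)=\emptyset$, then $\bar x$ is a local minimizer of \eqref{model}.
\end{enumerate}
\end{theorem}
\begin{proof}
i) Let $\bar x_i>0$. Taking $y=\bar x-\bar x_ie_i$ in \eqref{vi} gives $[g(\bar x,\nu)]_i\leq0$, and hence $\varphi'(\bar x_i/\nu)\leq\nu L_f/\lambda=\kappa$. Since $\kappa<\frac32$, formula \eqref{grad} yields $\frac94(1-\bar x_i/\nu)\leq\kappa$, that is, $\bar x_i\geq\ell$.

ii) Suppose that the $i$th entry is zero at one accumulation point and nonzero, hence at least $\ell$, at another. By continuity, $[x_t]_i=\ell/2$ at arbitrarily large times. As $\X$ is compact, some accumulation point has $i$th entry $\ell/2$, contrary to i).

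iii) By i), $\bar x\in\X_{I\cap J}(\bar x)$. For any $y$ in this set, $y-\bar x$ is supported in $K(\bar x)$, where the entries of $\nabla_x\Theta(\bar x,\nu)$ vanish by \eqref{grad}. Convexity and \eqref{vi} give
\[
f(y)-f(\bar x)\geq\langle\nabla f(\bar x),y-\bar x\rangle=\langle g(\bar x,\nu),y-\bar x\rangle\geq0.
\]
If $J(\bar x)=\emptyset$, then $\X_{I\cap J}(\bar x)=\X(\supp\bar x)$, and Proposition \ref{local} applies.
\end{proof}

\begin{remark}
Under the original hypothesis \eqref{oldass}, we have $\kappa<3/4$ and so $\ell>\mu^*/3$. The bound in \cite[Lemma 2]{LiBian} is $\mu^*/6$.
\end{remark}

If $J(\bar x)=\emptyset$ at every accumulation point, then all these points minimize $f$ over one and the same box. A strictly convex function has only one such minimizer, so we also recover \cite[Corollary 1]{LiBian}.

\begin{corollary}
Let Assumption \ref{ass} hold, let $f$ be strictly convex, and let $J(\bar x)=\emptyset$ at every accumulation point of $x_t$. Then $x_t$ converges to a local minimizer of \eqref{model} whose nonzero entries are at least $\ell$.
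\end{corollary}

\subsection{Correction of an accumulation point of \eqref{net}}\label{sec43}
Fix an accumulation point $\bar x$ of the solution of \eqref{net}. The correction method of \cite{LiBian} deletes its small entries and then minimizes the loss over the remaining ones.

\begin{definition}[\cite{LiBian}]
The $\mu^*$-update point $\bar x^{\mu^*}$ of $\bar x$ agrees with $\bar x$ on $K(\bar x)$ and is zero elsewhere.
\end{definition}

With $\bar\X=\X(K(\bar x))$ and $\gamma_1>0$, the correction network is
\begin{equation}\label{net2}
\left\{
\begin{aligned}
&\dot z(t)=\gamma_1\Big[-z(t)+P_{\bar\X}\big[z(t)-\nabla f(z(t))\big]\Big],\\
&z(0)=\bar x^{\mu^*}.
\end{aligned}\right.
\end{equation}

\begin{theorem}\label{thm3}
Let Assumption \ref{ass} hold. Network \eqref{net2} has a unique global solution $z_t$, which converges to a local minimizer $x^*$ of \eqref{model}. Moreover,
\begin{enumerate}
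\item[i)] $\|x^*\|_0\leq\|\bar x\|_0-|J(\bar x)|$;
\item[ii)] $f(x^*)+\lambda\|x^*\|_0\leq f(\bar x)+\lambda\|\bar x\|_0-(1-\kappa)\lambda|J(\bar x)|$.
\end{enumerate}
In particular, if $J(\bar x)\neq\emptyset$, then both the cardinality and the objective value are strictly smaller at $x^*$ than at $\bar x$.
\end{theorem}
\begin{proof}
The set $\bar\X$ is the box obtained by replacing $\upsilon_i$ with $0$ for $i\notin K(\bar x)$. Thus \eqref{net2} is \eqref{net} on this box, with penalty parameter $0$ and $\gamma=\gamma_1$. By Theorem \ref{thm1}, it has a unique global solution $z_t\in\bar\X$. Let $x^*$ be an accumulation point of $z_t$. By \eqref{vi} for this network and convexity, $x^*$ minimizes $f$ over $\bar\X$. So it is a local minimizer of \eqref{model} by Proposition \ref{local}.

Put $H(t)=f(z_t)-f(x^*)+\frac12\|z_t-x^*\|^2$. Expanding \eqref{key} for \eqref{net2} with $y=x^*$ and dropping the term in $\|\dot z_t\|^2$, we find
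\[
\dot H(t)=\langle\nabla f(z_t)+z_t-x^*,\dot z_t\rangle
\leq\gamma_1\langle\nabla f(z_t),x^*-z_t\rangle
\leq\gamma_1\big(f(x^*)-f(z_t)\big)\leq0.
\]
Since $H$ tends to $0$ along a sequence $t_k\to+\infty$, it follows that $\frac12\|z_t-x^*\|^2\leq H(t)\to0$.

By Theorem \ref{thm2}-i), $\|\bar x\|_0=|J(\bar x)|+|K(\bar x)|$, while $\|x^*\|_0\leq|K(\bar x)|$. This proves i). The points $\bar x$ and $\bar x^{\mu^*}\in\bar\X$ differ only on $J(\bar x)$, and by less than $\nu$ in each entry. By the mean value theorem,
\[
f(x^*)\leq f(\bar x^{\mu^*})\leq f(\bar x)+L_f\|\bar x-\bar x^{\mu^*}\|_1\leq f(\bar x)+\kappa\lambda|J(\bar x)|.
\]
Adding $\lambda$ times i) gives ii).
\end{proof}

\begin{remark}
The constant $2$ in Assumption \ref{ass} cannot be increased. Let $\kappa>1$, $n=1$ and $f(x)=-L_fx$. Choose $\upsilon\in(\lambda/L_f,\nu)$ close to $\nu$ and $\alpha(0)$ small, so that $\upsilon\geq5\mu_0/9$. Then $\varphi'(\upsilon/\mu_t)\leq1$ and $g(\upsilon,\mu_t)\leq-L_f+\lambda/\nu<0$ for all $t$. Hence $x_t\equiv\upsilon$ solves \eqref{net}, $J(\upsilon)=\{1\}$ and $x^*=0$. The correction now raises the objective value from $\lambda-L_f\upsilon<0$ to $0$.
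\end{remark}

\section{Conclusions}
We gave a short proof of the theorem of Li and Bian that network \eqref{net}, followed if necessary by \eqref{net2}, yields a local minimizer of \eqref{model}. The proof uses the projection inequality \eqref{key} three times. With $y=x_t$, it shows that $W$ decreases. In the limit, it becomes \eqref{vi}, which gives the lower bound, the common support and the optimality of the accumulation points. With $y=x^*$, it gives the convergence of the correction. The only restriction needed on $\mu^*>0$ is $\mu^*L_f<2\lambda$.

\appendix
\section{Proof of Proposition \ref{smooth}}\label{appA}
\begin{proof}
By \eqref{grad}, $\varphi'$ is Lipschitz, which gives (i). It is also nonincreasing, so $\varphi$ is concave and $\varphi(r)-r\varphi'(r)\geq\varphi(0)=0$ for all $r$. At $r=x_i/\mu$, the left-hand side is the derivative of $\mu\varphi(x_i/\mu)$ with respect to $\mu$. This gives (ii).
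\end{proof}

\section{Proof of Proposition \ref{local}}\label{appB}
\begin{proof}
Every $y\in\X$ close enough to $z$ satisfies $\supp y\supseteq\supp z$ and $f(y)>f(z)-\lambda$. If the two supports are equal, then $y\in\X(S)$, so $f(y)\geq f(z)$. Otherwise, $\|y\|_0\geq\|z\|_0+1$. In both cases, $f(y)+\lambda\|y\|_0\geq f(z)+\lambda\|z\|_0$.
\end{proof}

\end{document}
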